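# The Approximation Threshold for Agnostic ReLU Regression with Symmetric Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting one ReLU neuron under the square loss when the labels are arbitrary. The goal is to find, in polynomial time, a weight vector with loss at most $R\cdot\mathrm{OPT}+\varepsilon$. Constant factors $R$ are known for well-behaved input distributions and are impossible in general. We determine the best factor for the class of all centrally symmetric input distributions. It is a constant $R^*$, defined by a variational problem on the real line, with $1.384<R^*\le 1.4$. A semidefinite relaxation attains $R^*$, and no smaller factor is attainable unless NP = RP. When the input law is symmetric only up to a factor $\nu$, we show that the best factor is $\Theta(\sqrt\nu)$. The convex surrogate used in earlier work can lose a factor $1+\nu$.

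## 1 Introduction

A ReLU neuron predicts $(w^\top x)_+$ on an input $x\in\mathbb R^d$. In the agnostic model nothing is assumed about the labels, and the learner competes with the loss OPT of the best neuron. Reaching $\mathrm{OPT}+\varepsilon$ in time polynomial in $d$ and $1/\varepsilon$ is believed to be hard even for Gaussian inputs (Goel et al., 2019). For arbitrary inputs, every constant multiple of OPT is out of reach (Manurangsi and Reichman, 2018; Diakonikolas et al., 2022a).

A line of work therefore obtains $O(\mathrm{OPT})+\varepsilon$ under progressively weaker conditions on the inputs (Diakonikolas et al., 2020, 2022b; Wang et al., 2023). The resulting factors depend on tail and anti-concentration parameters, and they come without matching lower bounds. This leaves open how much of the loss is forced by computation. We settle the question for proper learning under symmetry, a condition that restricts neither tails nor small-ball probabilities. We prove the following.

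(a) For symmetric inputs, a polynomial-time learner attains a factor $R^*\in(1.384,1.4]$, and every smaller factor is NP-hard. To our knowledge, this is the first exact approximation threshold larger than one for agnostically learning a neuron.

(b) If reflection changes probabilities by at most a factor $\nu$, then $25\sqrt\nu$ is attainable and every factor below $(1+\sqrt\nu)/3$ is NP-hard.

(c) The threshold $R^*$ also governs max-pooling over two nonnegatively correlated patches. For a leaky ReLU of slope $\alpha$, the known distribution-free factor $1/\alpha$ is optimal for proper learners up to a constant.

Section 2 reviews earlier work and Section 3 states the problem. Sections 4–6 treat symmetric inputs, and Section 7 contains the extensions. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Review

Goel et al. (2017) learn a ReLU improperly under any distribution on the sphere, in time exponential in $1/\varepsilon$. Diakonikolas et al. (2020) obtain a constant factor for isotropic log-concave inputs, and an improper approximation scheme under stronger tail conditions. Diakonikolas et al. (2022b) and Wang et al. (2023) enlarge the class of inputs. Guo and Vijayaraghavan (2024) allow an arbitrary bias under Gaussian inputs. Gollakota et al. (2023) obtain the distribution-free factor $1/\alpha$ for activations with slopes in $[\alpha,1]$.

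Under symmetric inputs, the odd and even parts of a ReLU are orthogonal. Goel et al. (2018) and Ge et al. (2019) exploit this in well-specified models. The relaxed symmetry condition of Section 7, and its use to transfer a bound from $x$ to $-x$, come from the work of Oh et al. (2021) on contextual bandits.

Gaussian rounding of semidefinite programs goes back to Goemans and Williamson (1995) and Nesterov (1998). Raghavendra (2008) showed, under the Unique Games Conjecture, that bad instances for a relaxation can be turned into hardness results. Our reduction uses the linear encoding of Smooth Label Cover developed by Guruswami et al. (2016) and Briët et al. (2017), which needs no conjecture. Semidefinite relaxations of a ReLU appear in network verification (Raghunathan et al., 2018). Shrinking search regions appear in robust classification (Awasthi et al., 2017).

### 2.2 Why does the convex surrogate fall short?

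The constant-factor algorithms for unbiased ReLUs cited above minimize the matching loss $\mathbb E[\frac12(w^\top x)_+^2-y\,w^\top x]$ of Auer et al. (1995), or a variant of it. This loss responds to labels even where the neuron is inactive.

Let $\nu\ge1$. Take $(x,y)=(1,1/\nu)$ with probability $\nu/(1+\nu)$, and $(x,y)=(-1,1)$ otherwise. Since $\mathbb E[yx]=0$, the surrogate is minimized at $w=0$, where the square loss is $1/\nu$. The square loss at $w=-1$ is $1/(\nu(1+\nu))$. So the surrogate loses a factor $1+\nu$, and a factor 2 under exact symmetry. Both of our upper bounds require a different algorithm.

## 3 Preliminaries

### 3.1 Notation

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The Euclidean norm is $\|\cdot\|$. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The average over a sample of size $n$ is $\hat{\mathbb E}$, and $\|f\|_n^2=\hat{\mathbb E}f^2$. For a weight vector we write $\|w\|_n=\|w^\top x\|_n$.

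### 3.2 Agnostic ReLU Regression

The learner receives i.i.d. copies of $(x,y)$ with $\|x\|\le1$ and $|y|\le1$. Define
$$L(w)=\mathbb E\big((w^\top x)_+-y\big)^2,\qquad \mathrm{OPT}=L(w^*)=\min_{\|w\|\le1}L(w),$$
and let $\hat L$ be the empirical loss. Other polynomial bounds on $\|x\|$, $|y|$ and $\|w\|$ reduce to this case by rescaling $\varepsilon$.

An **$R$-learner** for a class of input laws takes $\varepsilon,\delta\in(0,1)$ and runs in time $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$. Whenever the law of $x$ is in the class, it returns $\hat w\in\mathbb R^d$ with $L(\hat w)\le R\cdot\mathrm{OPT}+\varepsilon$ with probability at least $1-\delta$. Learners are thus proper, with no restriction on $\|\hat w\|$.

We treat convex programs as solved exactly. The programs below can be solved to exponentially small error in polynomial time, and that error is absorbed in $\varepsilon$.

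### 3.3 Separating the Linear Part

Write $w=2u$, so that $(w^\top x)_+=u^\top x+|u^\top x|$. Fix $\lambda>0$ and let $v$ minimize $\hat{\mathbb E}(y-v^\top x)^2+\lambda\|v\|^2$. For each sample put $a=v^\top x$ and $b=y-a$. Define
$$F(u)=\hat{\mathbb E}\big[(u^\top x-a)^2+(|u^\top x|-b)^2\big]+\lambda\|u-v\|^2+\lambda\|v\|^2 .$$

**Lemma 1 (Decomposition).** *For every $u$,*
$$F(u)=\hat L(2u)+\lambda\|u\|^2-2\,\hat{\mathbb E}\big[(u-v)^\top x\,|u^\top x|\big].$$

The last term averages an odd function of $x$. For symmetric inputs it is only a sampling error.

## 4 Proposed Algorithm

We relax $(u,uu^\top)$ to a pair $(m,M)$ with $M\succeq mm^\top$. For such a pair, set
$$S=M-mm^\top,\qquad \mu=m^\top x,\qquad \sigma=\sqrt{x^\top Sx},\qquad \rho=\sqrt{x^\top Mx}=\sqrt{\mu^2+\sigma^2}.\tag{1}$$
The relaxed objective is
$$\bar F(m,M)=\hat{\mathbb E}\big[2\rho^2-2a\mu+a^2+b^2-2b_+\rho+2b_-|\mu|\big]+\lambda\big(\operatorname{tr}M-2v^\top m+2\|v\|^2\big).$$
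It is convex, because $\rho^2$ is linear in $M$ and $\rho$ is concave. It also satisfies $\bar F(u,uu^\top)=F(u)$.

**Algorithm 1 (Relax and search).**

1. Set $\lambda=\varepsilon/4$ and compute $v$.
2. Minimize $\bar F(m,M)$ over $M\succeq mm^\top$.
3. Repeat $\lceil(3/\lambda)\log(2/\delta)\rceil$ times: draw $\xi\sim N(0,S)$ and minimize $F(m+c\xi)$ over $c\ge0$.
4. Among the points found and the origin, let $\hat u$ minimize $F$. Return $2\hat u$.

**Discussion of the algorithm.** The relaxation describes each $u^\top x$ by a mean and a variance. It then charges the least loss that any random variable with those two moments could incur. Rounding replaces that variable by a Gaussian, and the line search decides how much of the variance to keep. The search is exact, since $F$ is piecewise quadratic along a line with at most $n$ breakpoints.

## 5 Approximation Analysis

### 5.1 Regularity Condition

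**Assumption 1 (Symmetry).** The vectors $x$ and $-x$ have the same law.

**Discussion of the assumption.** The law may be discrete or degenerate, and its projections may have arbitrarily large kurtosis. The labels need have no symmetry and may take either sign.

### 5.2 The Threshold

For $\mu,b\in\mathbb R$ and $\sigma,c\ge0$, define
$$D(\mu,\sigma,b)=2\sigma^2+\mu^2+b^2-2b_+\sqrt{\mu^2+\sigma^2}+2b_-|\mu|,$$
$$N_c(\mu,\sigma,b)=2c^2\sigma^2+\mu^2+b^2-2b\,\mathbb E|\mu+c\sigma G|.$$
Both describe the cost $\mathbb E[(T-\mu)^2+(|T|-b)^2]$. The first is its infimum over all $T$ with mean $\mu$ and variance $\sigma^2$. The second is its value at $T=\mu+c\sigma G$.

**Definition 1.** $R^*$ is the least number such that every finite family of triples $(\mu_j,\sigma_j,b_j)$ satisfies
$$\inf_{c\ge0}\sum_jN_c(\mu_j,\sigma_j,b_j)\le R^*\sum_jD(\mu_j,\sigma_j,b_j).$$

**Theorem 1 (Upper bound).** *With polynomially many samples, Algorithm 1 is an $R^*$-learner under Assumption 1.*

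**Theorem 2 (Lower bound).** *If an $R$-learner under Assumption 1 exists for some $R<R^*$, then NP = RP.*

**Discussion of Theorems 1 and 2.** The two bounds match exactly. Section 6 shows that $R^*$ lies strictly between 1 and 2. Hence symmetry does not permit a proper approximation scheme, and the convex surrogate is suboptimal. Theorem 2 is not confined to gradient methods or statistical queries. It holds even if the learner is given the whole distribution as a list of weighted points.

### 5.3 Challenges and Proof Outlines

There are two difficulties.

(i) Rounding must produce a single linear function, so it cannot treat samples separately.

(ii) A matching lower bound must show that no efficient method improves on Gaussian rounding.

The common scale $c$ in Definition 1 is designed for (i), and yields the next lemma.

**Lemma 2 (Rounding).** *If $M\succeq mm^\top$ and $\xi\sim N(0,S)$, then $\mathbb E\min_{c\ge0}F(m+c\xi)\le R^*\bar F(m,M)$.*

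For (ii) we give a general reduction. Let $\psi$ be the ReLU, or a leaky ReLU with rational slope. A **block** is a finite list of rational positions $s_i$, positive rational weights $p_i$ and real labels $y_i$. Its loss is
$$\ell(t)=\sum_ip_i\big(\psi(s_it)-y_i\big)^2.$$
We require $\ell(t)\ge\kappa t^2-C$ for some $\kappa>0$ and $C$. **Placing** the block along a vector $z$ creates the examples $(s_iz,y_i)$ with weights $p_i$. Their total loss at $w$ is $\ell(w^\top z)$.

**Lemma 3 (Reduction).** *Let $\ell_0,\dots,\ell_J$ be block losses, where $\ell_0$ has rational labels and vanishes exactly at $t=1$. Let $T_1,\dots,T_J$ be finitely supported random variables with means $\mu_j$ and variances $\sigma_j^2$. Put*
$$Y=\sum_{j=1}^J\mathbb E\,\ell_j(T_j),\qquad Z=\inf_{c\ge0}\sum_{j=1}^J\mathbb E\,\ell_j(\mu_j+c\sigma_jG).$$
*Suppose $R\ge1$ and $Z>RY$. If there is an $R$-learner for the input laws obtained by mixing placements of these blocks, then NP = RP.*

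The reduction evaluates $\ell_j$ at weighted sums of independent copies of $T_j$. A satisfiable instance allows all the weight to sit on one copy, which costs $Y$. An unsatisfiable instance forces the weight to spread. The central limit theorem then makes the cost nearly $Z$ or more.

## 6 Numerical Bounds on the Threshold

**Proposition 1.** $1.384<R^*\le1.4$.

The lower bound comes from the single triple $(0.45,1,2.25)$. The upper bound comes from the fixed scale $c=0.7$. Appendix C verifies both using a few values of the normal distribution function.

## 7 Extension to Relaxed Symmetry and Other Neurons

### 7.1 Relaxed Symmetry

**Assumption 2 (Relaxed symmetry; Oh et al., 2021).** For some $\nu\ge1$, every measurable set $A$ satisfies $\mathbb P(-x\in A)\le\nu\,\mathbb P(x\in A)$.

The odd term in Lemma 1 no longer has mean zero. Reweighting is not available either, since the density ratio is unknown. Instead we use the relaxation to locate $w^*$. In the notation (1), let
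$$I(x)=\big[\mu_+,\ (\mu+\rho)/2\big].$$
When $M=mm^\top$, this interval is the single point $(m^\top x)_+$.

**Algorithm 2 (Shrink and fit).** Set $\eta=\varepsilon/(76\sqrt\nu)$, $m_0=0$ and $r_k=(3/4)^k$. For $k=0,\dots,\lceil\log_{4/3}(1/\eta)\rceil$:

1. Let $w_k$ minimize $\hat{\mathbb E}[\frac12(w^\top x)_+^2-y\,w^\top x]$ subject to $\|w\|\le1$ and $\|w-m_k\|_n\le r_k$.
2. Minimize $\|f-y\|_n^2$ over $f\in\mathbb R^n$ and $(m,M)$, subject to
$$f_i\in I(x_i)\ \ \forall i,\qquad M\succeq mm^\top,\qquad \operatorname{tr}M\le1,\qquad \|\sigma\|_n^2+\|m-m_k\|_n^2\le r_k^2 .$$
Let $m_{k+1}$ be the resulting $m$.

Return the $w_k$ with the smallest empirical loss.

Step 2 is a convex program. In particular, its last constraint is linear in $(m,M)$.

**Theorem 3 (Threshold under relaxed symmetry).** *Fix a rational $\nu\ge1$.*

*(a) Algorithm 2 is a $25\sqrt\nu$-learner under Assumption 2. Its sample size and running time are also polynomial in $\nu$.*

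*(b) If an $R$-learner under Assumption 2 exists with $1\le R<(1+\sqrt\nu)/3$, then NP = RP.*

The key point is that $I(x)$ depends on $x$ alone. Step 2 forces it to be close to $(w^{*\top}x)_+$. Reflection then forces $I(-x)$ to be close to $(w^{*\top}x)_-$, although no label at $-x$ was observed. Each interval has length at most $\sigma/2$, so the search radius contracts until it is of order $\sqrt{\nu\,\mathrm{OPT}}$.

### 7.2 Other Neurons

Define $R$-learners for other predictors by replacing $(w^\top x)_+$ in $L$.

**Corollary 1 (Max-pooling).** *Consider the predictor $\max(w^\top x',w^\top x'')$, where $\|x'\|,\|x''\|\le1$. Suppose $(x',x'')$ and $(-x',-x'')$ have the same law, and $\mathbb E[(w^\top x')(w^\top x'')]\ge0$ for all $w$. Then an $R^*$-learner exists, and no smaller factor is possible unless NP = RP.*

**Corollary 2 (Leaky ReLU).** *Let $\psi(t)=t_+-\alpha t_-$ with rational $\alpha\in(0,1)$. If an $R$-learner for all input laws exists with $1\le R<(1+\alpha)/(6\alpha)$, then NP = RP.*

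## 8 Concluding Remarks

We determined the best polynomial-time factor for proper ReLU regression under symmetry, and its order of growth under relaxed symmetry. Two questions remain.

**Improper learning.** Our lower bounds use the fact that the output is a neuron. They do not rule out better factors for other predictors.

**Sharp constants.** We have no closed form for $R^*$. For $\nu>1$, our bounds match only up to an absolute constant.

## Appendix A. Proof of Theorem 1

We use a standard consequence of Hoeffding's inequality and a covering argument.

**Fact 1.** Consider functions bounded by $B$ and indexed by a subset of the ball of radius $B$ in $\mathbb R^p$. Suppose they are $\frac12$-Hölder in the index with constant $B$. Then with $\mathrm{poly}(p,B,1/\eta,\log(1/\delta))$ samples, all their empirical means are within $\eta$ of their expectations with probability at least $1-\delta$.

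### A.1 Proof of Lemma 1

Let $t=u^\top x$. Since $y-t=b-(t-a)$,
$$(y-t-|t|)^2=(y-t)^2+t^2-2b|t|+2(t-a)|t|.$$
Since $v$ minimizes the ridge objective,
$$\hat{\mathbb E}(y-t)^2+\lambda\|u\|^2=\hat{\mathbb E}b^2+\lambda\|v\|^2+\hat{\mathbb E}(t-a)^2+\lambda\|u-v\|^2 .$$
Average the first identity, add $\lambda\|u\|^2$, and substitute the second. ∎

### A.2 Proof of Lemma 2

Let $A=\hat{\mathbb E}(\mu-a)^2+\lambda\|m-v\|^2+\lambda\|v\|^2$, and define $\sigma_0\ge 0$ by $2\sigma_0^2=\lambda\operatorname{tr}S$. Expanding the squares gives
$$\bar F(m,M)=A+\hat{\mathbb E}D(\mu,\sigma,b)+D(0,\sigma_0,0),$$
$$\mathbb E F(m+c\xi)=A+\hat{\mathbb E}N_c(\mu,\sigma,b)+N_c(0,\sigma_0,0).$$
Both $D$ and $N_c$ are homogeneous of degree two, so the weights $1/n$ can be absorbed into the triples. Since $A\ge0$ and $R^*\ge1$, Definition 1 gives $\inf_c\mathbb EF(m+c\xi)\le R^*\bar F(m,M)$. Moving the infimum inside the expectation can only decrease the left side. ∎

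### A.3 Completing the Proof

Lemma 1 gives $F(0)=\hat L(0)\le1$, so $F(\hat u)\le1$. Therefore $\lambda\|\hat u-v\|^2+\lambda\|v\|^2\le1$. It follows that $v$, $\hat u$ and $u^*=w^*/2$ all lie in the ball of radius $\sqrt{2/\lambda}$.

Apply Fact 1 to the functions
$$\big((2u^\top x)_+-y\big)^2-2(u-v')^\top x\,|u^\top x|,$$
with $u$ and $v'$ in this ball. By Assumption 1 their expectation is $L(2u)$. By Lemma 1, with probability at least $1-\delta/2$,
$$\big|F(u)-L(2u)-\lambda\|u\|^2\big|\le\lambda\qquad\text{throughout the ball.}\tag{2}$$

Let $\bar F_{\min}\le\min(1,F(u^*))$ be the optimal value in step 2. By Lemma 2 and Proposition 1, each line search returns a nonnegative value with mean at most $R^*\bar F_{\min}\le2$. By Markov's inequality, this value exceeds $R^*\bar F_{\min}+\lambda$ with probability at most $2/(2+\lambda)\le1-\lambda/3$. Hence $F(\hat u)\le R^*F(u^*)+\lambda$ with probability at least $1-\delta/2$. Using (2) twice,
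$$L(2\hat u)\le R^*F(u^*)+2\lambda\le R^*\big(\mathrm{OPT}+\tfrac54\lambda\big)+2\lambda\le R^*\,\mathrm{OPT}+\varepsilon.\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Smooth Label Cover

An instance consists of a regular graph $(V,E)$ and, for each edge $e$ and endpoint $v$, a map $\pi_{e,v}:[k]\to[k']$. A labeling $A:V\to[k]$ satisfies $e=\{v,v'\}$ if $\pi_{e,v}(A(v))=\pi_{e,v'}(A(v'))$.

**Theorem 4 (Guruswami et al., 2016; see also Briët et al., 2017).** *For every $\zeta>0$ there is an integer $\theta$ such that, for every $\gamma>0$, there are $k,k'$ with the following property. It is NP-hard to distinguish satisfiable instances (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). This holds for instances such that:*

1. *Every fibre of every $\pi_{e,v}$ has size at most $\theta$.*
2. *For each $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.*
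3. *For every $\tau$, any set of at least $\tau|V|$ vertices spans at least $\tau^2|E|/2$ edges.*

Let $\mathcal H$ be the subspace of all $(u_v)_{v\in V}$, with $u_v\in\mathbb R^k$, such that
$$\sum_{i\in\pi_{e,v}^{-1}(j)}u_v(i)=\sum_{i\in\pi_{e,v'}^{-1}(j)}u_{v'}(i)\qquad\text{for all }e=\{v,v'\}\text{ and }j\in[k'].$$
If $A$ satisfies every edge, the standard basis vectors $u_v=\mathbf e_{A(v)}$ form an element of $\mathcal H$.

Call a vector **$\tau$-peaked** if its Euclidean norm is at most $1/\tau$ and some entry has absolute value at least $\tau$. The next lemma is the decoding argument of Briët et al. (2017), included for completeness.

**Lemma 4.** *For each $\tau\in(0,1)$, the parameters $\zeta$ and $\gamma$ can be chosen so that, in a NO instance, every element of $\mathcal H$ has at most $\tau|V|$ components that are $\tau$-peaked.*

*Proof.* Take $\zeta=\tau^{10}/64$, and let $\theta$ be given by Theorem 4. Put $s=16\theta^2/\tau^4$ and $\gamma=\tau^2/(4s^2)$. Suppose the set $V'$ of peaked vertices has more than $\tau|V|$ elements. For $v\in V'$ define
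$$A_v=\{i:|u_v(i)|\ge\tau/2\},\qquad B_v=\{i:|u_v(i)|\ge\tau/(4\theta)\}.$$
Then $1\le|A_v|\le4/\tau^4$ and $|B_v|\le s$.

By property 2, at most $s^2\gamma|E|=\tau^2|E|/4$ edges $e$ have an endpoint $v\in V'$ at which $\pi_{e,v}$ is not injective on $B_v$. By property 3, at least $\tau^2|E|/4$ edges inside $V'$ have injectivity at both ends.

Fix such an edge $e=\{v,v'\}$. Choose $i$ with $|u_v(i)|\ge\tau$, and let $j=\pi_{e,v}(i)$. The other members of this fibre lie outside $B_v$, so the fibre sum has absolute value at least $3\tau/4$. The fibre of $j$ at $v'$ has the same sum. Its members outside $B_{v'}$ contribute at most $\tau/4$ in absolute value, and at most one member is in $B_{v'}$. That member therefore exists and belongs to $A_{v'}$.

Now label each $v\in V'$ independently and uniformly from $A_v$. The expected fraction of satisfied edges is at least $(\tau^2/4)(\tau^4/4)^2=\zeta$, a contradiction. ∎

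### B.2 Proof of Lemma 3

Since $Z>Y$, some $\sigma_j$ is positive. Quadratic growth of $\ell_j$ then confines the infimum defining $Z$ to a bounded interval, locally uniformly in the data. So $Y$ and $Z$ are continuous in the labels and in the atoms and probabilities of the $T_j$. We may assume that all of these are rational.

**The gadget.** For $\beta\in\mathbb R$ and a vector $u$ of any length, let
$$\Gamma(\beta,u)=\sum_{j=1}^J\mathbb E\,\ell_j\Big(\beta\mu_j+\sum_iu(i)\,(T_{j,i}-\mu_j)\Big),$$
where the $T_{j,i}$ are independent copies of $T_j$. Note that $\Gamma(1,\mathbf e_i)=Y$.

Fix $Z'\in(RY,Z)$. We claim that for all small enough $\tau$, independently of the length of $u$,
$$|\beta-1|\le\tau\ \text{ and }\ u\text{ not }\tau\text{-peaked}\quad\Longrightarrow\quad\Gamma(\beta,u)\ge Z'.\tag{3}$$

Otherwise there are counterexamples along a sequence $\tau\to0$. Quadratic growth gives $\Gamma(\beta,u)\ge\kappa\sigma_j^2\|u\|^2-C$, so $\|u\|$ stays bounded. Since $u$ is not peaked, its largest entry tends to zero in absolute value. Pass to a subsequence on which $\|u\|\to c$. By the Lindeberg theorem, the argument of $\ell_j$ converges in law to $\mu_j+c\sigma_jG$. Each $\ell_j$ is continuous and nonnegative, so $\liminf\Gamma\ge Z$. This contradiction proves (3).

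**The gap.** Choose $\tau$ so that (3) holds and $Z''=(1-\tau)Z'>RY$. Choose an integer $\Omega$ with $\Omega\ell_0(\beta)\ge Z$ whenever $|\beta-1|>\tau$. Take an instance with the parameters of Lemma 4. On $\mathbb R\times\mathcal H$ define
$$\Psi\big(\beta,(u_v)\big)=\Omega\,\ell_0(\beta)+\frac1{|V|}\sum_v\Gamma(\beta,u_v).$$
In a YES instance, $\beta=1$ and $u_v=\mathbf e_{A(v)}$ give $\Psi=Y$. In a NO instance, $\Psi\ge Z''$ everywhere. This follows from the first term if $|\beta-1|>\tau$, and from Lemma 4 and (3) otherwise.

**The learning problem.** Since $k$ is a constant, $\Psi$ is a weighted sum of $O(|V|)$ block losses, each evaluated at a linear form. The coefficient vectors $z$ of these forms are rational and have norm at most a constant $K$. Replace each $z$ by its orthogonal projection $\Pi z$ onto $\mathbb R\times\mathcal H$, which is computable in polynomial time. Place the corresponding weighted block along $\Pi z$. The total loss at any $w\in\mathbb R^{1+k|V|}$ is then $\Psi(\Pi w)$.

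Normalize the weights to sum to one. Divide the inputs by a constant, and divide the labels by an integer of order $\sqrt{|V|}$. Since $\psi$ is positively homogeneous, this can be done so that $\|x\|\le1$, $|y|\le1$, and the YES solution has norm at most one. All losses are multiplied by a known factor $\chi=\Theta(1/|V|)$.

Fix a rational $Z_0\in(RY,Z'')$. Run the learner with $\delta=1/4$ and $\varepsilon=\Theta(\chi)$ smaller than $\chi(Z_0-RY)$. Compute the loss of its output exactly, and accept if it is at most $\chi Z_0$. A YES instance is accepted with probability at least $2/3$, allowing for finite-precision sampling. A NO instance is never accepted. Hence NP = RP. ∎

### B.3 Completing the Proof

We may assume $1\le R<R^*$. Choose triples with
$$\inf_c\sum_jN_c(\mu_j,\sigma_j,b_j)>R\sum_jD(\mu_j,\sigma_j,b_j).$$
The block with positions $\pm2$, weights $\frac12$ and labels $b\pm a$ has loss $(t-a)^2+(|t|-b)^2$. Every mixture of placements of such blocks satisfies Assumption 1. Take $(a,b)=(1,1)$ for $\ell_0$ and $(a,b)=(\mu_j,b_j)$ for $\ell_j$. Then $\mathbb E\ell_j(\mu_j+c\sigma_jG)=N_c(\mu_j,\sigma_j,b_j)$.

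If $b_j\ge0$, let $T_j$ take the values $\pm\sqrt{\mu_j^2+\sigma_j^2}$ with mean $\mu_j$. Then $\mathbb E\ell_j(T_j)=D(\mu_j,\sigma_j,b_j)$.

If $b_j<0$, let $T_j$ take each of the values $\mu_j\pm q\sigma_j$ with probability $1/(2q^2)$, and the value $\mu_j$ otherwise. Then $\mathbb E|T_j|\le|\mu_j|+\sigma_j/q$, so
$$\mathbb E\ell_j(T_j)\le D(\mu_j,\sigma_j,b_j)+2|b_j|\sigma_j/q.$$

In both cases $T_j$ has mean $\mu_j$ and variance $\sigma_j^2$. For large $q$ we have $Z>RY$, and Lemma 3 applies. ∎

## Appendix C. Proof of Proposition 1

Let $H(z)=\mathbb E|z+G|=2\varphi(z)+z(2\Phi(z)-1)$.

**Lower bound.** For the triple $(0.45,1,2.25)$,
$$D=1+\big(2.25-\sqrt{1.2025}\big)^2<2.3304.$$
With $z=0.45/c$,
$$N_c=2c^2+5.265-4.5\,cH(z),\qquad \frac{dN_c}{dc}=\frac9z\big(0.2-z\varphi(z)\big).$$
The function $z\varphi(z)$ increases on $[0,1]$ and then decreases to zero. So $N_c$ is minimized either at $c=0$, where it equals $3.24$, or at the root $z_0<1$ of $z\varphi(z)=0.2$.

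We have $0.1999<0.6\varphi(0.6)<0.2<0.61\varphi(0.61)$. Hence $c_0=0.45/z_0$ lies in $(0.73,0.75)$, and the derivative is at most $0.0015$ on $[c_0,0.75]$. Since $H(0.6)<0.93735$, we get $N_{0.75}>3.2264$ and $N_{c_0}>3.226$. Thus $R^*>3.226/2.3304>1.384$.

**Upper bound.** It suffices to show $N_{0.7}\le1.4D$ for every triple. If $\sigma=0$, then $N_{0.7}=D\ge0$. Otherwise, by homogeneity and symmetry, take $\sigma=1$ and $\mu\ge0$. Put $s=\mu^2$ and $g(s)=\mathbb E|\mu+0.7G|$.

Suppose $b<0$. Then $D=2+(\mu+|b|)^2$ and $g(s)\le\mu+0.56$. Therefore
$$1.4D-N_{0.7}\ge1.82+0.4b^2-1.12|b|>0.$$

Suppose $b\ge0$. The inequality of arithmetic and geometric means gives
$$1.4D-N_{0.7}=0.4b^2+0.4(s+4.55)-2b\big(1.4\sqrt{s+1}-g(s)\big)\ge2b\,\Delta(s),$$
where
$$\Delta(s)=g(s)+0.4\sqrt{s+4.55}-1.4\sqrt{s+1}.$$
It remains to show $\Delta\ge0$.

The derivative $g'(s)=(2\Phi(\mu/0.7)-1)/(2\mu)$ is decreasing, so $g$ is concave. Hence $\Delta''(s)\le0.35(1+s)^{-3/2}$. On an interval $[s_1,s_2]$ this implies
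$$\Delta\ge\min\big(\Delta(s_1),\Delta(s_2)\big)-e,\qquad e=\frac{0.35\,(s_2-s_1)^2}{8\,(1+s_1)^{3/2}}.$$
We evaluate at the points $\mu=0.7z$, where $g(s)=0.7H(z)$.

| $z$ | 0 | 0.75 | 1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| $H(z)\ge$ | 0.79788 | 1.01233 | 1.16663 | 1.35117 | 1.55861 | 2.01698 |
| $\Delta\ge$ | 0.0117 | 0.0061 | 0.0057 | 0.0077 | 0.0120 | 0.0238 |
| $e$ on the next interval $\le$ | 0.0034 | 0.0014 | 0.0019 | 0.0022 | 0.0106 | |

Each error is smaller than both adjacent values of $\Delta$. So $\Delta>0$ for $\mu\le1.4$.

For $\mu\ge1.4$, the bound $g(s)\ge\mu$ gives
$$\Delta(s)\ge\frac{1.82}{\mu+\sqrt{s+4.55}}-\frac{1.4}{\mu+\sqrt{s+1}}.$$
The right side is nonnegative when $0.3(\mu+\sqrt{s+1})\ge\sqrt{s+4.55}-\sqrt{s+1}$. In this last inequality the left side increases with $\mu$ and the right side decreases. At $\mu=1.4$ the left side exceeds $0.93$ and the right side is below $0.84$. ∎

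## Appendix D. Proof of Theorem 3

### D.1 Upper Bound

For $M\succeq mm^\top$ with $\operatorname{tr}M\le1$, let
$$h(x)=\operatorname{dist}\big((w^{*\top}x)_+,\,I(x)\big).$$
By Fact 1, with probability at least $1-\delta$, the empirical means of $h(x)^2$ and $h(-x)^2$ are within $\eta$ of their expectations for all such pairs, and $|\hat L-L|\le\eta$ on the unit ball. We work on this event. Put
$$\omega^2=\hat L(w^*)+2\eta,\qquad \Lambda=1+\sqrt\nu.$$

**Lemma 5 (Contraction).** *If $\|w^*-m_k\|_n\le r_k$, then $\|w^*-m_{k+1}\|_n\le\Lambda\omega+r_k/2$.*

*Proof.* The vectors $f$ that are feasible in step 2 form a compact convex set. By hypothesis the pair $(w^*,w^*w^{*\top})$ is feasible, so this set contains $f^*=((w^{*\top}x_i)_+)_i$. The solution $f$ is the projection of $y$ onto the set. For the corresponding pair $(m,M)$,
$$\|h(x)\|_n^2\le\|f-f^*\|_n^2\le\|y-f^*\|_n^2=\hat L(w^*)\le\omega^2.$$
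Assumption 2 then gives
$$\|h(-x)\|_n^2\le\nu\,\mathbb Eh(x)^2+\eta\le\nu\big(\hat L(w^*)+\eta\big)+\eta\le\nu\omega^2 .$$

Let $\iota=(\rho-|\mu|)/2$, which is at most $\sigma/2$. Then $I(x)=\mu_++[0,\iota]$ and $I(-x)=\mu_-+[0,\iota]$. So a point of $I(x)$ minus a point of $I(-x)$ is within $\iota$ of $\mu$. Since $w^{*\top}x=(w^{*\top}x)_+-(-w^{*\top}x)_+$,
$$|w^{*\top}x-\mu|\le h(x)+h(-x)+\sigma/2.$$
Take empirical norms and use the constraint $\|\sigma\|_n\le r_k$. ∎

Let $k$ be the first index with $r_k<4\Lambda\omega$. The algorithm reaches it, because $\omega\ge\eta$. Initially $\|w^*-m_0\|_n\le1=r_0$. For $j<k$ we have $\Lambda\omega+r_j/2\le r_{j+1}$. By Lemma 5 and induction, $\|w^*-m_k\|_n\le r_k$.

Thus $w^*$ is feasible in step 1 of round $k$. Write $t=w_k^\top x$ and $t^*=w^{*\top}x$. First-order optimality gives $\hat{\mathbb E}[(t_+-y)(t-t^*)]\le0$. Since the ReLU is nondecreasing and 1-Lipschitz,
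$$\|t_+-t^*_+\|_n^2\le\hat{\mathbb E}\big[(t_+-t_+^*)(t-t^*)\big]\le\hat{\mathbb E}\big[(y-t_+^*)(t-t^*)\big]\le2\omega r_k\le16\sqrt\nu\,\omega^2 .$$
It follows that $\hat L(w_k)\le(1+4\nu^{1/4})^2\omega^2\le25\sqrt\nu\,\omega^2$. The returned vector has no larger empirical loss, so its population loss is at most
$$25\sqrt\nu\,(\mathrm{OPT}+3\eta)+\eta\le25\sqrt\nu\,\mathrm{OPT}+\varepsilon.\qquad∎$$

### D.2 Lower Bound

Use the block with positions $1,-1$, weights $1,1/\nu$ and labels $1,0$. Mixtures of its placements satisfy Assumption 2. Its loss is
$$\ell(t)=(t_+-1)^2+t_-^2/\nu,$$
which grows quadratically and vanishes exactly at $t=1$. Take $J=1$ and $\ell_0=\ell_1=\ell$.

Let $T_1=-\sqrt\nu$ with probability $1/(1+\sqrt\nu)$, and $T_1=1$ otherwise. Then $T_1$ has mean zero and $Y=2/(1+\sqrt\nu)$. On the other hand,
$$Z\ge\inf_{c\ge0}\mathbb E(cG_+-1)^2=1-\frac{(\mathbb EG_+)^2}{\mathbb EG_+^2}=1-\frac1\pi>\frac23.\tag{4}$$
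So $Z/Y>(1+\sqrt\nu)/3$, and Lemma 3 applies. ∎

## Appendix E. Proofs of the Corollaries

**Corollary 1.** Taking $x''=0$ recovers the ReLU, so Theorem 2 gives the lower bound.

For the upper bound, let $p=(x'+x'')/2$ and $q=(x'-x'')/2$. The predictor equals $w^\top p+|w^\top q|$, and the correlation condition says that $\mathbb E[pp^\top-qq^\top]\succeq0$. With polynomially many samples, the matrix $Q=\hat{\mathbb E}[pp^\top-qq^\top]+\lambda I$ is positive semidefinite with high probability.

Let $v$ be the ridge regression of $y$ on $p$. Put $a=v^\top q$ and $b=y-v^\top p$, and define
$$F(w)=\hat{\mathbb E}\big[(w^\top q-a)^2+(|w^\top q|-b)^2\big]+(w-v)^\top Q(w-v)+\lambda\|v\|^2 .$$
The computation in A.1 gives
$$F(w)=\hat L(w)+\lambda\|w\|^2-2\hat{\mathbb E}\big[(w-v)^\top p\,|w^\top q|\big].$$
The last integrand is odd in $(x',x'')$, and we still have $F(w)\ge\lambda\|w-v\|^2+\lambda\|v\|^2$.

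Run Algorithm 1 on this $F$ with inputs $q$, relaxing the quadratic term to $(m-v)^\top Q(m-v)+\operatorname{tr}(QS)$, and return the best point without doubling it. The proof in A.2 applies with $2\sigma_0^2=\operatorname{tr}(QS)$. The proof in A.3, with $w^*$ in place of $u^*$, gives loss at most $R^*(\mathrm{OPT}+2\lambda)+2\lambda$. Take $\lambda=\varepsilon/5$. ∎

**Corollary 2.** Take $J=1$ and $\ell_0=\ell_1=(\psi(t)-1)^2$. Let $T_1=-1/\alpha$ with probability $\alpha/(1+\alpha)$, and $T_1=1$ otherwise. Then $T_1$ has mean zero and $Y=4\alpha/(1+\alpha)$. Since $\ell_1(t)\ge(t_+-1)^2$, the bound (4) gives $Z>2/3$. So $Z/Y>(1+\alpha)/(6\alpha)$, and Lemma 3 applies. ∎
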